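# Best-of-Both-Worlds Regret for Bandits with Adaptively Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Best-of-Both-Worlds (BoBW) learning in $K$-armed bandits with delayed feedback. Existing guarantees require the delays to be fixed in advance. We give an algorithm that also handles *adaptive* delays, where an adversary decides what to withhold after seeing the actions and the realized losses. The algorithm is told neither the type of the losses nor the type of the delays.

For adversarial losses its regret is $O(\sqrt{KT}+\sqrt{D\log K})$, even under adaptive delays, where $D$ is the total delay. This removes the $\sqrt{\log T}$ factor from the bound of Schlisselberg et al. (2025). For stochastic losses with a unique optimal arm its regret is $O(\sum_{i\ne i^*}\log T/\Delta_i)$ plus a delay term. That term is the optimal $O(\sigma_{\max}\Delta_{avg})$ under oblivious delays and $O(\sigma_{\max}\log K\log T)$ under adaptive delays, where $\sigma_{\max}$ is the largest number of missing observations.

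We prove that the product $\sigma_{\max}\log K\log T$ is unavoidable for every algorithm with adversarial regret $T^{1-\Omega(1)}$. A purely stochastic algorithm can have a delay term that does not depend on $T$. Hence, under adaptive delays, adversarial robustness has a price in the stochastic regime.

## 1 Introduction

In many sequential decision problems the outcome of an action is reported late, and the reporting time depends on the action and on its outcome. A failed treatment may be noticed sooner than a successful one. A supplier may hold back reports until it is convenient to send them.

The BoBW theory of delayed bandits does not cover such dependence, because it assumes *oblivious* delays, fixed before the game. The strongest result in that model is due to Schlisselberg, Lancewicki, Auer and Mansour (2025), who improved on Masoudian et al. (2022, 2024). To state it, let $\Delta_i$ be the gap of arm $i$, let $d_t$ be the delay of round $t$, and put

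$$
H=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\qquad
\Delta_{avg}=\frac1K\sum_i\Delta_i,\qquad
\mathcal D=\min_{S\subseteq[T]}\Big\{|S|+\sqrt{(1+\ln K)\textstyle\sum_{t\notin S}d_t}\Big\}.
$$

Their algorithm has stochastic regret $O(H\log T+\sigma_{\max}\Delta_{avg})$ and adversarial regret $O(\sqrt{KT\log T}+\mathcal D)$. They name payoff-dependent delays as a direction for future work. Such delays make the observed losses a biased sample, so the usual confidence intervals fail. This leads to the following question:

> ***What is the best regret that a single algorithm can achieve in both regimes, when the delays may react to its actions and losses?***

**Table 1.** Regret bounds, up to constants. Under adaptive delays, $\mathcal D$ and $\sigma_{\max}$ are random and enter the upper bounds in expectation.

| | Losses | Delays | Regret |
|---|---|---|---|
| Schlisselberg et al. (2025) | adversarial | oblivious | $\sqrt{KT\log T}+\mathcal D$ |
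| | stochastic | oblivious | $H\log T+\sigma_{\max}\Delta_{avg}$ |
| This paper (one algorithm) | adversarial | **adaptive** | $\sqrt{KT}+\mathcal D$ |
| | stochastic | oblivious | $H\log T+\sigma_{\max}\Delta_{avg}$ |
| | stochastic | **adaptive** | $H\log T+\sigma_{\max}\log K\log T$ |
| BoBW lower bound (this paper) | stochastic | **adaptive** | $\sigma_{\max}\log K\log T$ |

**Our contributions.** We answer the question up to constant factors in the worst case.

- In the adversarial regime we obtain $O(\sqrt{KT}+\mathbb E\mathcal D)$ under adaptive delays (Theorem 5.1). This matches the worst-case lower bound of Masoudian et al. (2022), which holds already for oblivious delays.
- In the stochastic regime the same algorithm keeps the optimal bound for oblivious delays (Theorem 4.1). Under adaptive delays its delay term is $O(\mathbb E[\sigma_{\max}]\log K\log T)$ (Theorem 4.2).
- Both logarithms in that term are necessary, even if the delays depend only on the actions (Theorem 6.1).

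For example, take two arms, a constant gap, and adaptive delays with $\sigma_{\max}=\lceil\log T\rceil$. A stochastic algorithm achieves $O(\log T)$, while the best BoBW regret is $\Theta(\log^2T)$. No such separation exists under oblivious delays.

Our stochastic bounds assume a unique optimal arm, as do those of Masoudian et al. With a larger value of one parameter, the algorithm allows ties under oblivious delays and recovers both bounds of Schlisselberg et al. (Appendix B.3).

### 1.1 Additional Related Work

**Delayed bandits with stochastic losses.** Joulani et al. (2013) obtained an additive delay term. Lancewicki et al. (2021) treated i.i.d. reward-dependent delays by imputing extreme values for missing observations, a device we also use. Han (2026) refined their results and gave a halving construction that forces a $\log K$ factor in that model. Schlisselberg, Zhang and Mansour (2026) allow adversarial arm-dependent delays that are independent of the losses. They replay missing samples, which is related to our rule of sampling an arm more often when more of its pulls are missing. None of these stochastic algorithms has a guarantee for adversarial losses.

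**Delayed bandits with adversarial losses.** Thune et al. (2019) introduced the skipping of long delays. Zimmert and Seldin (2020) obtained $O(\sqrt{KT}+\mathcal D)$ for oblivious delays with a hybrid regularizer. Our adversarial subroutine uses both ideas, together with a variant of the delay-adapted estimator of Jin et al. (2022). Van der Hoeven and Cesa-Bianchi (2022) study arm-dependent delays.

**"Best of Both Worlds" without delays.** Testing importance-weighted estimates and continuing to sample eliminated arms go back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Zimmert and Seldin (2021) gave an optimal algorithm based on Follow-the-Regularized-Leader (FTRL). Our outer loop resembles regret balancing (Abbasi-Yadkori et al., 2020).

Auer and Chiang also proved impossibility results for regret notions stronger than pseudo-regret. Our lower bound borrows their idea of making a bad arm good in one of several growing time windows, but it applies to pseudo-regret against fixed loss sequences.

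## 2 Settings

The agent knows $K$ and $T$, where $2\le K\le T$.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The environment fixes $\ell_t\in[0,1]^K$.
> 2. The agent draws $a_t\sim p_t$ and suffers $\ell_t(a_t)$. Round $t$ becomes *pending*.
> 3. A *scheduler* releases some pending rounds, possibly including $t$. For each released round $s$, the agent receives $(s,\ell_s(a_s))$.

In the adversarial regime, $\ell_t$ may depend on everything that happened before round $t$. In the stochastic regime, $\ell_t$ is drawn independently of the past from a fixed distribution with mean $\mu$. We then write $\mu^*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu^*$. Unless stated otherwise, the optimal arm $i^*$ is unique. The regret is

$$
\mathcal R_T=\max_i\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(i)\big).
$$

Round $s$ has delay $d_s$ if it is released at the end of round $s+d_s$. If it is never released, we set $d_s=T+1-s$. The delays are *oblivious* if they are fixed in advance. They are *adaptive* if the scheduler may use private randomness and all losses and actions up to and including the current round. The adaptive model contains i.i.d. arm-dependent and payoff-dependent delays.

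**Additional notation.** Let $\sigma(t)$ be the number of rounds pending after round $t$, with $\sigma(0)=0$. Put $\bar\sigma_t=\max_{t'<t}\sigma(t')$, $\sigma_{\max}=\max_t\sigma(t)$ and $D=\sum_td_t=\sum_t\sigma(t)$. We also write

$$
\hat\ell_t(i)=\frac{\ell_t(i)\mathbb 1[a_t=i]}{p_t(i)},\qquad L=4\ln(10T),\qquad \Lambda=1+\ln K\le L .
$$

All constants hidden by $O(\cdot)$ are absolute.

## 3 Algorithm

The agent alternates between three subroutines, TE, GE and DF. A *run* of a subroutine uses only the rounds that it played itself. If $U$ is the set of these rounds, the *score* of the run at the start of round $t$ is

$$
Z_t(U)=\max_i\sum_{s\in U\text{ released}}\big(\ell_s(a_s)-\hat\ell_s(i)\big)+\#\{s\in U\text{ pending}\}.
$$

The score is observable, and it controls the regret of the run in every environment. Each subroutine is designed to keep its score small in one of the three settings of Table 1.

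> **Algorithm 1.** Let $B_0=2$, and let $C_1$ be the absolute constant of Lemma C.4. Start a single run of TE. For $B=B_0,2B_0,4B_0,\dots$, until round $T$ has been played:
>
> (a) Let the TE run play while its score is at most $B+2\bar\sigma_t$.
>
> (b) Start a new run of GE$(B/C_1)$. Let it play while its score is at most $B$ and it has not quit.
>
> (c) Start a new run of DF$(B/17)$. Let it play while its score is at most $B$.

**The elimination rule.** TE and GE work in phases $h=1,2,\dots$ with precision $\epsilon_h=2^{-h}$. Phase $h$ has an active set $A_h$ of size $k_h$, where $A_1=[K]$. A phase with $k_h=1$ never ends.

Any other phase ends with a *checkpoint*, at which estimates $\bar\mu_i$ are computed for $i\in A_h$. Let $\bar\mu_{\min}$ be the smallest of them. Every arm with $\bar\mu_i>\bar\mu_{\min}+4\epsilon_h$ is eliminated, and for it we store

$$
\delta_i=\epsilon_h,\qquad \theta_i=\bar\mu_{\min}+2\epsilon_h,\qquad \kappa_i=k_h .
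$$

An eliminated arm is still sampled, to check that its losses stay above $\theta_i$ on average.

**Trusting Elimination (TE).** This subroutine is meant for stochastic losses and oblivious delays. It processes its released rounds one at a time as they arrive, also while it is paused.

All active arms have the same probability $\pi_s$ in round $s$. Let $\nu$ be the sum of $\pi_s$ over the processed rounds. Checkpoint $h$ occurs as soon as $\nu\ge4L/\epsilon_h^2$, and uses

$$
\bar\mu_i=\frac1\nu\sum_{s\text{ processed}}\ell_s(a_s)\mathbb 1[a_s=i].
$$

An eliminated arm has a *balance* $V_i=\sum_s(\hat\ell_s(i)-\theta_i)$, summed over the processed rounds that were played after its elimination. It also has a *reserve* $u_i$, initially $0$. If an update brings $V_i$ to or above one of the numbers $1,2,4,\dots$ for the first time, then $u_i$ is set to the largest such number. After any other update, $u_i\leftarrow\min\{u_i,V_i\}$. Thus $u_i\le V_i$ always.

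With $\hat H=\sum_{j\text{ eliminated}}1/\delta_j$ and $1/0=\infty$, an eliminated arm gets probability

$$
p(i)=\min\Big\{\frac{24}{\delta_i\max\{u_i,0\}},\ \frac1{2\delta_i\hat H},\ \frac1{\kappa_i}\Big\}.\tag{1}
$$

These probabilities sum to at most $1/2$. The active arms share the rest equally.

**Guarded Elimination, GE$(G)$.** This subroutine is meant for stochastic losses and adaptive delays. Put $q=G/(\Lambda L)$. Number the rounds of the run $n=1,2,\dots$, and let $o_n(i)$ be the number of its pulls of arm $i$ that are pending at the start of round $n$. Each round begins with a test: the run quits if $\sum_io_n(i)>q$.

A phase with $k_h\ge2$ lasts $N_h=\lceil64k_hL/\epsilon_h^2+8q\Lambda/\epsilon_h\rceil$ rounds. Its checkpoint takes place after the next test and uses $\bar\mu_i=N_h^{-1}\sum\hat\ell_s(i)$, summed over the released rounds of the phase.

For an eliminated arm, let $W_i(n)=2^m\cdot256G$, where $m\ge0$ is the least integer for which $W_i(n)\ge\delta_in/32$. The rounds after its elimination with a given $m$ form its *block* $m$. Each block is divided into *trials*. A trial has a *credit* $w$ and a balance

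$$
V=w+\sum_{s\text{ in the trial}}\big(\hat\ell_s(i)\mathbb 1[s\text{ released}]-\theta_i\big).
$$

The first trial of a block has $w=W_i(n)$. If $V\le-w/2$ at the start of a round of the block, the trial *fails* and a new trial starts with half the credit. The arm gets probability

$$
p_n(i)=\frac{4}{\delta_iw}\,\phi(V/w)+\frac{4\Lambda}{w}\Big(o_n(i)+\frac qK\Big).\tag{2}
$$

In the first trial of a block, $\phi(v)=\max\{1,1/\max\{v,\Lambda^{-1/2}\}\}$. In later trials, $\phi\equiv\Lambda$.

The run quits if the probabilities (2) sum to more than $1/2$. Otherwise the active arms share the rest in proportion to $1/k_h+o_n(i)/q$. These weights sum to at most $2$, so

$$
p_n(i)\ge\frac1{4k_h}+\frac{o_n(i)}{4q}\qquad(i\in A_h).\tag{3}
$$

**Delayed FTRL, DF$(G)$.** This subroutine is meant for adversarial losses. Put $\beta=G/\Lambda$ and $f(x)=-2G\sqrt{x/K}+\beta x\ln x$. The run keeps a vector $\Gamma$, initially $0$. It samples from the minimizer $x$ of $\sum_i(\Gamma_ix_i+f(x_i))$ over the simplex.

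Released rounds with $d_s>\beta$ are ignored. The others are *used* one at a time, by adding $g_s=\ell_s(a_s)/P_s$ to $\Gamma_{a_s}$ and recomputing $x$. Here $P_s$ is the largest value taken by $x_{a_s}$ from the play of round $s$ until just before this update.

## 4 Stochastic Analysis

**Theorem 4.1.** *For stochastic losses and oblivious delays, Algorithm 1 satisfies*

$$\mathcal R_T=O\big(H\log T+\sigma_{\max}\Delta_{avg}\big).$$

**Theorem 4.2.** *For stochastic losses and adaptive delays, Algorithm 1 satisfies*

$$\mathcal R_T=O\big(H\log T+\mathbb E[\sigma_{\max}]\log K\log T\big).$$

The first term in both bounds is the classical rate without delays (Lai and Robbins, 1985). The delay term of Theorem 4.1 is necessary for constant delays (Lancewicki et al., 2021). Section 6 shows that the delay term of Theorem 4.2 is necessary too. Complete proofs are in Appendices B and C.

**Proof sketch.** *Oblivious delays.* The balance of an eliminated arm drifts upward, and each doubling of it costs $O(1/\Delta_i^2)$ pulls in expectation. Outdated sampling probabilities add only $O(\sigma_{\max}/\kappa_i)$ pulls over all doublings. Summing over arms bounds the regret of TE. We then show that its score is at most $2\bar\sigma_t+O(HL)$ plus a constant times its regret. Steps (b) and (c) are therefore reached only with small budgets.

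*Adaptive delays.* The scheduler can bias an estimate by withholding pulls with large importance weights. By (2) and (3), each withheld pull raises the probability of its arm, so the next withheld pull weighs less. The total withheld weight is then a harmonic sum, which gives the factor $\log K$. The extra sampling costs $O(q\Lambda/n)$ in round $n$ of the run, which gives the factor $\log T$. Once $B$ exceeds a large multiple of the claimed bound, GE plays to the horizon with probability at least $3/4$. ∎

## 5 Adversarial Analysis

**Theorem 5.1.** *For adversarial losses and adaptive delays, Algorithm 1 satisfies*

$$\mathcal R_T=O\big(\sqrt{KT}+\mathbb E\mathcal D\big).$$

*In particular, $\mathcal R_T=O(\sqrt{KT}+\mathbb E\sqrt{D\log K})$.*

The bound depends only on the delays that the agent actually experiences. The complete proof is in Appendix D.

**Proof sketch.** Dividing by $P_s$ makes the stability term of FTRL as small as it is without delays, at the cost of a bias. We charge this bias to pairs of rounds that pull the same arm and are pending together. Whichever of the two is released first, the charge is at most $1/(\beta p_t(a_t))$, where $t$ is the later round. Its expectation is $1/\beta$ per pair of rounds pending together, whatever the scheduler does next. So DF keeps its score below $B$ with probability at least $3/4$ once $B\ge17\max\{\sqrt{KT},\mathcal D\}$. ∎

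## 6 Lower Bound

**Theorem 6.1.** *Let $\sigma\ge1$ be an integer and let $R\ge0$. Suppose that an algorithm has $\mathcal R_T\le R$ for every fixed loss sequence and every adaptive scheduler with $\sigma_{\max}\le\sigma$. Take any stochastic instance with $\mu^*\ge1/2$ in which $K-1$ arms have gap $\Delta>0$. Then there is a scheduler with $\sigma_{\max}\le\sigma$, which does not look at the losses, under which*

$$
\mathcal R_T\ge\frac{\sigma\log_2K}{20}\Big(\ln\frac{\Delta T}{R+\sigma}-3\Big).
$$

Fix $\alpha>0$. If $R+\sigma\le T^{1-\alpha}$ and $\Delta\ge T^{-\alpha/2}$, the bound is $\Omega(\alpha\,\sigma\log K\log T)$ for large $T$. Algorithm 1 itself has $R=O(\sqrt{KT}+\sqrt{\sigma T\log K})$, because $D\le\sigma T$.

**Proof.** *Windows.* Let $t_0=0$, $y_j=\Delta t_j+R+\sigma$ and $t_{j+1}=t_j+\lceil4y_j\rceil$. The windows are the intervals $(t_j,t_{j+1}]$. Since $y_j\ge1$, we have $y_{j+1}\le(1+5\Delta)y_j$, and so $\Delta t_j\le e^{5\Delta j}(R+\sigma)$. Hence at least $\frac1{5\Delta}\ln\frac{\Delta T}{R+\sigma}-1$ windows fit in $[T]$.

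*The scheduler.* Let $m=\lfloor\log_2(K-1)\rfloor$, so that $m+1\ge\log_2K$. Label $2^m$ suboptimal arms by the binary strings of length $m$. At the start of each window, draw a uniformly random label $z$ and set the *depth* to $0$.

At depth $r\le m$, the scheduler holds the pulls of all labeled arms that agree with $z$ in the first $r$ bits, and releases everything else. At depth $m+1$ it holds nothing. Whenever it would hold $\sigma+1$ pulls, it increases the depth by one, repeating if necessary. At the end of the window it releases everything. Thus $\sigma_{\max}\le\sigma$.

*The agent must force depth $m+1$.* Fix a window $(t_j,t_{j+1}]\subseteq[T]$ and condition on $z=i$. Let $E$ be the event that depth $m+1$ is not reached in this window. Modify the losses by giving arm $i$ loss $0$ inside the window, and giving all arms loss $0$ after it.

Inside the window, the agent sees no modified loss before depth $m+1$ is reached. So $E$ has the same probability under the original and the modified losses. On $E$, arm $i$ is pulled at most $\sigma$ times in the window.

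Under the modified losses, the expected regret against $i$ is at least $-\Delta t_j$ before the window. Inside the window, each pull of another arm adds at least $1/2$ in expectation. The guarantee $R$ extends to these random loss sequences by averaging, so

$$
R\ge-\Delta t_j+\tfrac12(4y_j-\sigma)\Pr(E\mid z=i).
$$

It follows that $\Pr(E\mid z=i)\le1/2$ for every label $i$.

*The cost of doing so.* Return to the stochastic instance with random $z$. Each of the $m+1$ depth increases happens with probability at least $1/2$, and exactly $\sigma+1$ pulls are held when it does. For $r<m$, the history up to the increase from depth $r$ is independent of bit $r+1$ of $z$. That increase therefore releases $(\sigma+1)/2$ held pulls in conditional expectation. The increase from depth $m$ releases all $\sigma+1$.

These are distinct pulls of suboptimal arms, so the window has expected regret at least $\Delta\sigma(m+1)/4$. Multiply by the number of windows and use $\Delta\le1/2$. ∎

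**Remark.** The factor $\log T$ is caused by the adversarial guarantee. Consider the optimistic UCB rule of Lancewicki et al. (2021). It pulls each arm once, and then pulls the arm that minimizes $(\text{sum of released losses of }i)/m_i-\sqrt{L/m_i}$, where $m_i$ counts all pulls of $i$.

Suppose that $\sigma_{\max}\le\sigma$. By Hoeffding's inequality, with probability at least $1-1/T$ the index of $i^*$ is always at most $\mu^*$, and that of $i$ is always at least $\mu_i-\sigma/m_i-2\sqrt{L/m_i}$. Then $i$ is pulled only while $m_i\le2\sigma/\Delta_i+16L/\Delta_i^2$. So this rule has regret $O(H\log T+K\sigma)$ under every such scheduler.

## 7 Discussion

One algorithm attains the optimal worst-case delay terms for adversarial losses, for stochastic losses with oblivious delays, and, among BoBW algorithms, for stochastic losses with adaptive delays. In the last setting the delay term must grow with the horizon. A robust agent has to keep re-examining bad arms, and an adaptive scheduler can make each examination expensive.

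Several questions remain. Our algorithm knows $T$, and Theorem 4.2 assumes a unique optimal arm. The lower bound uses equal gaps, and the factor $\log K$ might be smaller when the gaps are widely spread. We also do not settle whether a single FTRL algorithm can be optimal, a question raised by Schlisselberg et al. (2025).

## A General Lemmas

**Lemma A.1 (a standard Freedman-type bound).** *Let $Y_1,Y_2,\dots$ be adapted, and let $\lambda>0$ satisfy $\lambda Y_n\le1$. Write $\mathbb E_n$ for expectation given the past before $Y_n$. With probability at least $1-e^{-x}$, for all $N$,*

$$\sum_{n\le N}Y_n<\sum_{n\le N}\mathbb E_n[Y_n+\lambda Y_n^2]+x/\lambda.$$

**Proof.** We have $e^y\le1+y+y^2$ for $y\le1$. So $\exp\big(\lambda\sum_{n\le N}(Y_n-\mathbb E_n[Y_n+\lambda Y_n^2])\big)$ is a nonnegative supermartingale. Apply Ville's maximal inequality. ∎

We also use this lemma conditionally on the past at a stopping time.

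**Lemma A.2.** *Let $U$ be the set of rounds of a run, and let $\tau$ be its last round. For every arm $i$,*

$$\mathbb E\sum_{s\in U}(\ell_s(a_s)-\ell_s(i))\le\mathbb E\big[(Z_\tau(U)+1)\mathbb 1[U\ne\emptyset]\big].$$

**Proof.** Whether $s\in U$ is decided before $a_s$ is drawn, and $p_s(i)>0$. So we may replace $\ell_s(i)$ by $\hat\ell_s(i)$ in the expectation. Each term $\ell_s(a_s)-\hat\ell_s(i)$ is at most $1$. Use this for round $\tau$ and for the rounds pending at its start. ∎

**Lemma A.3.** *Let $y\ge0$ be a number and $X\ge0$ a random variable. Suppose that for every budget $B\ge y$,*

$$\Pr(\text{budget }2B\text{ is reached and }X\le B)\le\tfrac14\Pr(\text{budget }B\text{ is reached}).$$

*Then $\mathcal R_T=O(B_0+y+\mathbb EX+\mathbb E\sigma_{\max})$.*

**Proof.** Let $B_f$ be the last budget reached. Applying Lemma A.2 to all runs gives

$$\mathcal R_T\le\mathbb E\Big[B_f+2\sigma_{\max}+1+2\sum_{B\le B_f}(B+1)\Big]\le8\,\mathbb EB_f+2\,\mathbb E\sigma_{\max}.$$

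Let $Q_B$ be the probability that budget $B$ is reached, and let $\Sigma=\sum_BBQ_B\ge\mathbb EB_f$. This sum is finite because scores never exceed $T$. For every $B$ we have $Q_{2B}\le Q_B/4+\Pr(\max\{X,y\}>B)$. Multiplying by $2B$ and summing gives $\Sigma\le B_0+\Sigma/2+4\,\mathbb E\max\{X,y\}$. ∎

The rest of this appendix concerns runs of TE and GE under stochastic losses. Checkpoint $h$ is *accurate* if $|\bar\mu_i-\mu_i|\le\epsilon_h$ for all $i\in A_h$.

**Lemma A.4.** *As long as all checkpoints are accurate, the following hold.*

1. *Optimal arms stay active, and $\Delta_i\le12\epsilon_h$ for all $i\in A_h$.*
2. *Each eliminated arm satisfies $\mu^*+\delta_i\le\theta_i\le\mu_i-\delta_i$ and $2\delta_i\le\Delta_i\le12\delta_i$.*
3. *If the optimal arm is unique, then $\sum_{h:k_h\ge2}k_h/\epsilon_h\le48H$.*

**Proof.** Argue by induction on $h$. If the optimal arms are in $A_h$, then $|\bar\mu_{\min}-\mu^*|\le\epsilon_h$, so they survive. Every surviving arm has $\mu_i\le\bar\mu_{\min}+5\epsilon_h\le\mu^*+12\epsilon_{h+1}$. Every eliminated arm has $\mu_i\ge\bar\mu_{\min}+3\epsilon_h$. This gives parts 1 and 2. For part 3, use $k_h\le2(k_h-1)$ and $\sum_{h:i\in A_h}1/\epsilon_h\le24/\Delta_i$ for $i\ne i^*$. ∎

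By part 2, if arm $i$ is already eliminated when round $s$ is played, then $X_s=\theta_i-\hat\ell_s(i)$ satisfies

$$
X_s\le1,\qquad\mathbb E_sX_s\le-\delta_i,\qquad\mathbb E_sX_s^2\le\theta_i^2-2\theta_i\mu_i+\frac1{p_s(i)}\le\frac1{p_s(i)}.\tag{4}
$$

Here $\mathbb E_s$ averages over $a_s\sim p_s$ and $\ell_s$. Define $r_s=\sum_jp_s(j)\Delta_j$, and let $\rho$ be the sum of $r_s$ over the run. Also define

$$
Y_s(i)=\begin{cases}\ell_s(a_s)-\hat\ell_s(i)&\text{if }i\text{ is active when }s\text{ is played},\\ \ell_s(a_s)-\theta_i+\delta_i/2&\text{otherwise.}\end{cases}
$$

**Lemma A.5.** *As long as all checkpoints are accurate, $\mathbb E_s[Y_s(i)+Y_s(i)^2/(24H)]\le4r_s$.*

**Proof.** If $i$ is eliminated, then $\mathbb E_sY_s(i)\le r_s-\delta_i/2$ and $Y_s(i)^2\le1$. Also $1/(24H)\le\Delta_i/24\le\delta_i/2$, which gives the claim. This case does not use uniqueness.

Let $i$ be one of $k$ active arms. Each of them has probability at least $1/(4k)$. With $p=p_s(i)$, we have $\mathbb E_sY_s(i)\le r_s$ and

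$$\mathbb E_sY_s(i)^2\le p(1/p-1)^2+(1-p)=(1-p)/p.$$

If $k\ge2$, the Cauchy–Schwarz inequality over the $k-1$ suboptimal active arms gives $r_s\ge\frac{(k-1)^2}{4kH}\ge\frac k{16H}$. Hence $(1-p)/p\le4k\le64Hr_s$. If $k=1$, then $i=i^*$ and $r_s\ge(1-p)/H$, so $(1-p)/p\le4Hr_s$. ∎

## B Stochastic Losses and Oblivious Delays

Neither the agent nor an oblivious scheduler uses the action or the loss of a TE round before it is processed. We may therefore draw $(a_s,\ell_s)$ at the moment of processing, using the stored $p_s$. All martingales in this appendix are taken in that order. At any moment, at most $\sigma'=\sigma_{\max}+1$ played TE rounds are unprocessed.

For each $i$ and $h$, apply Lemma A.1 with $\lambda=\epsilon_h/2$ and $x=L$ to $\pm\ell_s(a_s)\mathbb 1[a_s=i]$, over the rounds played while $i$ is active. The second moments are at most $\pi_s$. At checkpoint $h$ this gives

$$\nu|\bar\mu_i-\mu_i|\le\epsilon_h\nu/2+2L/\epsilon_h\le\epsilon_h\nu.$$

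So all checkpoints are accurate with probability at least $1-2KTe^{-L}\ge1-1/T$. We follow TE only until its first inaccurate checkpoint. This changes the expectations below by $O(1)$.

Put $b_i=24H+\kappa_i/\delta_i$. Since $\hat H\le12H$, equation (1) gives

$$
1/p(i)\le\delta_i\max\{u_i/24,\ b_i\}.\tag{5}
$$

### B.1 Regret Analysis

This subsection does not use uniqueness of the optimal arm.

**Lemma B.1.** *Given the past at the elimination of arm $i$, the expected sum of $\Delta_ip_s(i)$ over later TE rounds is $O(L/\Delta_i+H/\kappa_i+\sigma'\Delta_i/\kappa_i)$.*

**Proof.** Drop the index $i$. Let $w_0$ be the least power of two that is at least $24b+8\delta\sigma'$. Let $w\ge w_0$ be a power of two. By (5), every round played before $V$ first reaches $2w$ has $1/p\le\delta w/24$.

*Duration.* Start from a stopping time at which $V\ge0$ and $2w$ has not been reached. Each update raises $V$ by at least $\delta$ in conditional expectation, and by at most $w$. By optional stopping, the expected number of updates until $2w$ is reached or the process ends is at most $3w/\delta$. The expected number of rounds played meanwhile is therefore at most

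$$3w/\delta+\sigma'\le4w/\delta.\tag{6}$$

In particular, the rounds before $V$ reaches $w_0$ contribute at most $4w_0/(\delta\kappa)$ to the expected sum of $p_s(i)$.

*Levels.* Let *epoch* $w$ last from the first time $V\ge w$ to the first time $V\ge2w$. If it is nonempty, then $u$ starts at $w$ and decreases only by following $V$. Let $x_j=2^{-j}w$, and say that *level* $j$ begins when $u\le x_j$ for the first time in the epoch. Let $J$ be the largest integer with $4^J\le w/w_0$. For $j\le J$ we have $x_j^2\ge ww_0$, so $x_j\ge w_0\ge24$. Moreover, $V\ge x_j-1$ when level $j$ begins.

Fix $j<J$. For level $j+1$ to begin, the variables $X_s$ processed during level $j$ must sum to at least $x_j/2-1\ge x_j/4$. Apply Lemma A.1 to them with $\lambda=24/x_j$ and $x=3$. By (4) and (5), a round played during level $j$ has $\mathbb E_s[X_s+\lambda X_s^2]\le0$. At most $\sigma'$ older rounds are processed during the level, and their contributions total at most

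$$\sigma'\lambda\frac{\delta w}{24}\le\frac{w_0w}{8x_j}\le\frac{x_j}8.$$

Since $3/\lambda=x_j/8$, level $j+1$ begins with conditional probability at most $e^{-3}<1/16$. So level $j\le J$ begins with probability at most $16^{-j}$.

*Summation.* During level $j<J$ we have $p\le48\cdot2^j/(\delta w)$, and at all times $p\le1/\kappa$. Also $16^{-J}\le16(w_0/w)^2$. By (6), epoch $w$ contributes at most

$$
\frac{4w}\delta\Big(\frac{48}{\delta w}\sum_{j\ge0}8^{-j}+\frac{16w_0^2}{\kappa w^2}\Big)=O\Big(\frac1{\delta^2}+\frac{w_0^2}{\delta\kappa w}\Big).
$$

There are $O(L)$ epochs with $w\le T^2$. The balance never exceeds $\sum_s\hat\ell_s(i)$, summed over the later rounds, and this sum has expectation at most $T$. So further epochs occur with probability at most $1/T$ and contribute at most $1$.

The expected sum of $p_s(i)$ is thus $O(L/\delta^2+w_0/(\delta\kappa))$. Multiply by $\Delta_i=\Theta(\delta)$ and use $w_0=O(H+\kappa/\delta+\delta\sigma')$. ∎

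**Lemma B.2.** *For TE, $\mathbb E\rho=O(HL+\sigma_{\max}\Delta_{avg})$.*

**Proof.** Let $h(i)$ be the last phase in which $i$ is active. Put $\kappa_i=k_{h(i)}$ also for arms that are never eliminated.

Consider the moment just after the last round played while a suboptimal arm $i$ is active. The processed rounds have $\nu<4L/\epsilon_{h(i)}^2\le576L/\Delta_i^2$. At most $\sigma'$ rounds are unprocessed, each with $\pi_s\le1/\kappa_i$. So while it is active, arm $i$ contributes at most $576L/\Delta_i+\sigma'\Delta_i/\kappa_i$ to $\rho$.

Add Lemma B.1 and sum over arms. Ordering the arms by $h(i)$ gives $\sum_i1/\kappa_i\le\sum_{j\le K}1/j\le L$. It remains to show that $\sum_i\Delta_i/\kappa_i\le14\Delta_{avg}$, for which we follow the argument of Schlisselberg et al. (2025).

The arms with $\kappa_i\ge K/2$ contribute at most $2\Delta_{avg}$. If $k_h<K/2$, then more than $K/2$ arms were eliminated before phase $h$. Each has gap at least $4\epsilon_h$, so $\epsilon_h\le\Delta_{avg}/2$. The arms with $h(i)=h$ contribute at most $12\epsilon_h$. The sum over these phases is at most $12\Delta_{avg}$. ∎

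### B.2 The Score of TE

Let $U$ be the set of TE rounds, and let $Z^*=\max_t(Z_t(U)-2\bar\sigma_t)$. Note that $0\le Z^*\le T$.

**Lemma B.3.** *With probability $1-O(1/T)$, we have $Z^*\le4\rho+96HL+2$.*

**Proof.** Set $V_i=0$ for active arms. By the definitions,

$$
Z_t(U)\le\bar\sigma_t+\max_i\Big(\sum_{s\in U\text{ released}}Y_s(i)-V_i\Big).\tag{7}
$$

By Lemmas A.1 and A.5, with probability at least $1-Ke^{-L}$ the sums in (7) never exceed $4\rho+24HL$.

A round played while $V_i<0$ has $1/p_s(i)\le\delta_ib_i$ by (5). For each $i$ and $n\le T$, apply Lemma A.1 with $\lambda=1/b_i$ to the variables $X_s$ of such rounds that are processed after the $n$-th update of $V_i$. By (4), with probability at least $1-KTe^{-L}$, all these sums stay below $b_iL$.

Suppose that $V_i<0$ at the start of round $t$, and consider the update at which it last became negative. Just after that update, $V_i\ge-1$ and at most $\bar\sigma_t+1$ rounds were unprocessed. All other rounds processed since then were played while $V_i<0$. Therefore

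$$-V_i\le\bar\sigma_t+2+b_iL.\tag{8}$$

Finally, $b_i\le72H$ by Lemma A.4(3). ∎

### B.3 Conclusion

**Proof of Theorem 4.1.** The TE rounds have expected regret $\mathbb E\rho+O(1)$. Steps (b) and (c) are executed only for budgets $B<Z^*$. By Lemma A.2, their regret against $i^*$ is at most $\mathbb E\sum_{B<Z^*}2(B+1)\le6\,\mathbb EZ^*$. Apply Lemmas B.2 and B.3. ∎

**Corollary B.4.** *With $B_0=8\sqrt{KTL}$, Theorem 4.1 holds for any number of optimal arms, and the adversarial regret under adaptive delays is $O(\sqrt{KT\log T}+\mathbb E\mathcal D)$.*

**Proof.** Assume that some arm is suboptimal, since otherwise the stochastic regret is $0$. Only Lemma B.3 used uniqueness. Split the sum in (7) into two parts.

The rounds in which $i$ is eliminated contribute at most $4\rho+24HL$, as before. In the other rounds, $\mathbb E_sY_s(i)\le r_s$ and $\mathbb E_sY_s(i)^2\le2K$. Lemma A.1 with $\lambda=\min\{1,\sqrt{L/(KT)}\}$ bounds their contribution by $\rho+3\sqrt{KTL}+L$.

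At the elimination of $i$ we have $4L/\delta_i^2\le\nu\le T/\kappa_i$. So $b_iL\le24HL+\sqrt{KTL}$ in (8). Hence $Z^*\le B_0/2+O(\rho+HL)$ with probability $1-O(1/T)$. Steps (b) and (c) are executed only if $Z^*>B_0$, and then $Z^*=O(\rho+HL)$. Conclude as in Theorem 4.1.

The adversarial bound follows from Appendix D, keeping the term $B_0$ in Lemma A.3. ∎

## C Stochastic Losses and Adaptive Delays

Fix a run of GE$(G)$ with $G\ge HL$, and condition on the history at its start. Note that $G\ge\Lambda$, $\Lambda qL=G$ and $K\le2H$. Martingales are now taken in the order of play, with respect to the full history, including unreleased losses.

We follow the run only until it ends, more than $q$ of its rounds are pending at the start of a round, a checkpoint is inaccurate, or a credit falls below $128G$. All statements below concern this stopped run.

### C.1 Withheld Observations

**Lemma C.1.** *Suppose that $p_n(i)\ge\alpha+\gamma o_n(i)$ in every round of a set $I$, where $\alpha,\gamma>0$ and $\gamma q\le K\alpha$. Whenever at most $q$ rounds of the run are pending,*

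$$\sum_{s\in I\text{ pending}}\hat\ell_s(i)\le\frac1\alpha+\frac\Lambda\gamma.$$

**Proof.** When the $j$-th oldest pending pull of $i$ in $I$ was drawn, the $j-1$ older ones were already pending. Its probability was thus at least $\alpha+\gamma(j-1)$. So the sum is at most $\frac1\alpha+\frac1\gamma\ln(1+\gamma q/\alpha)$, and $\ln(1+K)\le\Lambda$. ∎

**Accuracy.** By (3) and Lemma C.1, the pending rounds remove at most $4k_h+4q\Lambda\le\epsilon_hN_h/2$ from the sum of $\hat\ell_s(i)$ over phase $h$. Apply Lemma A.1 to $\pm\hat\ell_s(i)$ with $\lambda=\epsilon_h/(16k_h)$ and $x=L$. The second moments are at most $4k_h$, so the full sum differs from $N_h\mu_i$ by at most

$$\epsilon_hN_h/4+16k_hL/\epsilon_h\le\epsilon_hN_h/2.$$

Hence an inaccurate checkpoint occurs with probability at most $2KTe^{-L}<0.01$.

For a trial, let $M$ be the sum of $\hat\ell_s(i)$ over its pending rounds. Then $V^*=V+M=w-\sum_sX_s$ is the balance that it would have if all its rounds were released. Put $\eta=(eK)^{-4}$.

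**Lemma C.2.** *Given the past at the start of a trial, the following hold.*

1. *The first trial of a block fails with probability at most $1/\Lambda$. The maximum $\Phi$ of $\phi(V^*/w)$ over this trial has $\mathbb E\Phi\le2$.*
2. *A later trial fails with probability at most $\eta$.*
3. *Let $F=\Phi$ in a first trial and $F=\Lambda$ otherwise. Throughout the trial,*
$$p_n(i)\le\frac8w\Big(\frac F{\delta_i}+\Lambda\Big(o_n(i)+\frac qK\Big)\Big).$$

**Proof.** Apply Lemma C.1 with $\gamma=4\Lambda/w$ and $\alpha=4/(\delta_iw)+\gamma q/K$. It gives $M\le w/2$. So a failure implies $V^*\le0$.

*Part 1.* The function $\phi$ is nonincreasing and $V\le V^*$. Hence $p_n(i)\ge4/(\delta_iV^*)$ while $V^*\ge w/\sqrt\Lambda$. In this range $V^*\ge2$, so the relative increment $z=-X_n/V^*$ is at least $-1/2$. For such $z$ we have $(1+z)^{-2}\le1-2z+8z^2$. By (4), $\mathbb E_nz\ge\delta_i/V^*$ and $\mathbb E_nz^2\le\delta_i/(4V^*)$.

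It follows that $(V^*)^{-2}$ is a supermartingale until $V^*\le w/\sqrt\Lambda$. Ville's inequality gives

$$\Pr(\min V^*\le w/x)\le x^{-2}\qquad(1\le x\le\sqrt\Lambda).$$

Taking $x=\sqrt\Lambda$ bounds the failure probability. Integrating over $x$ gives $\mathbb E\Phi\le2$.

*Part 2.* Here $1/p_n(i)\le\delta_iw/(4\Lambda)$. By (4) and Lemma A.1 with $\lambda=4\Lambda/w\le1$, the sum of the $X_s$ reaches $w$ with probability at most $e^{-4\Lambda}=\eta$.

*Part 3.* For later trials this is immediate from (2). Consider a first trial. If $V^*\le w/\sqrt\Lambda$ or $M\le V^*/2$, then $\phi(V/w)\le2\phi(V^*/w)\le2\Phi$, and the claim follows.

Otherwise $M>w/(2\sqrt\Lambda)$. Each pending pull adds at most $\delta_iw/4$ to $M$, so $o_n(i)\ge2/(\delta_i\sqrt\Lambda)$. Since $\phi\le\sqrt\Lambda$, the first term of (2) is then at most the second. ∎

By parts 1 and 2, for $j\ge1$,

$$\Pr(\text{a given block of a given arm has at least }j\text{ failures})\le\eta^{j-1}/\Lambda.\tag{9}$$

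A credit below $128G$ in block $m$ requires $m+2$ failures. So it occurs with total probability at most $K\sum_{m\ge0}\eta^{m+1}<0.01$. While all credits are at least $128G$, the probabilities (2) sum to at most

$$\frac{48\Lambda H+8\Lambda q}{128G}<\frac12,$$

so they do not make the run quit.

### C.2 Regret and Score

There are at most $L$ phases, because $N_h\ge4^h$. By Lemma A.4(3),

$$\sum_{h:k_h\ge2}\epsilon_hN_h=O(HL+q\Lambda L)=O(G).\tag{10}$$

**Lemma C.3.** *For the stopped run, $\mathbb E\rho=O(G)$.*

**Proof.** The active arms contribute at most $12\epsilon_h$ per round of a phase with $k_h\ge2$, and nothing when $k_h=1$. By (10), their total is $O(G)$.

Fix a round $n$ of the run. For an arm $i$ eliminated by then, let $j_i$ be the number of failures so far in its current block, and let $F_i$ be as in Lemma C.2. Its credit is at least $2^{-j_i}\delta_in/32$. Lemma C.2(3) and $\Delta_i\le12\delta_i$ give

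$$
\Delta_ip_n(i)=O\Big(\frac{2^{j_i}}n\Big(\frac{F_i}{\Delta_i}+\Lambda\Big(o_n(i)+\frac qK\Big)\Big)\Big).
$$

Count these terms as zero if round $n$ is not played or $i$ is still active. The block containing $n$ is determined when $i$ is eliminated. So (9) and Lemma C.2(1) yield

$$
\mathbb E[2^{j_i}F_i]\le2+\sum_{j\ge1}2^j\eta^{j-1}=O(1),\qquad
\mathbb E\max_i2^{j_i}\le2+K\sum_{j\ge2}2^j\eta^{j-1}=O(1).
$$

Since $\sum_i(o_n(i)+q/K)\le2q$, the eliminated arms contribute $O((H+\Lambda q)/n)$ in expectation. The sum over $n\le T$ is $O(G)$. ∎

**Lemma C.4.** *There is an absolute constant $C_1$ such that, with probability at least $0.89$, the score of the stopped run never exceeds $C_1G$.*

**Proof.** At the start of round $n$ of the run, the score is at most $q$ plus the maximum over $i$ of

$$
\sum_{s<n}\ell_s(a_s)-\sum_{s\text{ released}}\hat\ell_s(i)
=\sum_{s<n}Y_s(i)+M_i+\Big[\sum_{\text{trials of }i}(w-V)-\frac{\delta_i}2(n-1-\tau_i)\Big].
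$$

Here $M_i$ is the sum of $\hat\ell_s(i)$ over the pending rounds in which $i$ was active, and $\tau_i$ is the number of rounds played before its elimination. All balances include the releases made so far. The bracket is absent if $i$ is active.

By Lemmas A.1 and A.5, with probability at least $1-Ke^{-L}\ge0.99$ the first sum is at most $4\rho+24HL$ for all $i$ and $n$. By (3) and Lemma C.1 with $\alpha=1/(4K)$ and $\gamma=1/(4q)$, we have $M_i\le4K+4q\Lambda=O(G)$.

Each trial had $V>-w/2$ at the start of its last round. That round lowers $V$ by at most $1$, and later releases can only raise it. So $w-V\le2w$. The credits in one block sum to at most twice the first one, and the first credits double from block to block. Hence

$$\sum_{\text{trials of }i}(w-V)\le8W_i(n)\le2048G+\delta_in/2.$$

By (10), $\delta_i\tau_i=O(G)$, so the bracket is $O(G)$. The score is therefore at most $4\rho+O(G)$. By Lemma C.3 and Markov's inequality, $\rho=O(G)$ with probability at least $0.9$.

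None of these constants depends on when Algorithm 1 stops the run. So the choice of $C_1$ is not circular. ∎

### C.3 Conclusion

**Proof of Theorem 4.2.** Let $B\ge C_1HL$ and $G=B/C_1$. Suppose that $\sigma_{\max}\le q$. Then GE$(G)$ plays to the horizon unless a checkpoint is inaccurate, a credit falls below $128G$, or the event of Lemma C.4 fails. Given the start of the run, these events have total probability at most $0.01+0.01+0.11<1/4$.

The condition $\sigma_{\max}\le q$ is the same as $C_1\Lambda L\sigma_{\max}\le B$. Apply Lemma A.3 with $y=C_1HL$ and $X=C_1\Lambda L\sigma_{\max}$. ∎

## D Adversarial Losses

**Lemma D.1.** *Let $G\ge\sqrt{KT}$. Given the history at the start of a run of* DF$(G)$, *the probability that $\mathcal D\le G$ and the score of the run ever exceeds $17G$ is at most $1/4$.*

**Proof.** *One update.* The minimizer lies in the interior of the simplex, so $f'(x_j)+\Gamma_j$ has the same value for all $j$. When $g\ge0$ is added to $\Gamma_a$, this value increases by an amount in $[0,g]$, because the coordinates still sum to $1$.

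Hence no coordinate other than $a$ decreases. Coordinate $a$ moves from $v$ to some $v'\le v$ with $f'(v)-f'(v')\le g$. Since $f''(x)=\frac G{2\sqrt K}x^{-3/2}+\frac\beta x$, we obtain

$$
v-v'\le\frac{2\sqrt K}Gv^{3/2}g,\qquad\ln\frac v{v'}\le\frac g\beta.\tag{11}
$$

*Decomposition.* For a used round $s$, let $v_s$ and $v_s'$ be the values of $x_{a_s}$ before and after its update. Then

$$
\ell_s(a_s)=v_s'g_s+(v_s-v_s')g_s+\ell_s(a_s)(1-v_s/P_s).\tag{12}
$$

We sum each of the three terms over the rounds used so far.

*The first term.* The regularizer $\sum_jf(x_j)$ takes values in $[-3G,0]$. The standard be-the-leader inequality therefore gives $\sum_sv_s'g_s\le\Gamma_i+3G$ for every $i$. Since $P_s\ge p_s(a_s)$, we also have $\Gamma_i\le\sum_{s\text{ released}}\hat\ell_s(i)$.

*The second term.* By (11) and $P_s\ge\max\{v_s,p_s(a_s)\}$, these terms sum to at most

$$\Sigma_1=\frac{2\sqrt K}G\sum_tp_t(a_t)^{-1/2},$$

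where $t$ ranges over all rounds of the run. As $\sum_j\sqrt{p_t(j)}\le\sqrt K$, we have $\mathbb E\Sigma_1\le2KT/G\le2G$.

*The third term.* It is at most $\ln(P_s/v_s)$. By (11), this is at most $\beta^{-1}\sum_rg_r$, where $r$ ranges over the rounds with $a_r=a_s$ that are used after $s$ is played and before $s$ is used. Each unordered pair $\{r,s\}$ occurs at most once in these sums.

For such a pair, let $t=\max\{r,s\}$. Both rounds are used only after round $t$ is played. Hence $P_r\ge p_t(a_t)$, and so $g_r\le1/p_t(a_t)$. Moreover, the earlier round of the pair lies in

$$I_t=\{t'\text{ in the run}:\ t'\text{ is pending at the start of round }t\text{ and }t-t'\le\beta\}.$$

The third terms therefore sum to at most

$$\Sigma_2=\frac1\beta\sum_t\frac{\#\{t'\in I_t:a_{t'}=a_t\}}{p_t(a_t)}.$$

The set $I_t$ and its actions are fixed before $a_t$ is drawn. So the contribution of round $t$ has conditional expectation $|I_t|/\beta$. Let $\Sigma_2'$ keep this contribution only if $\sum_{t'\le t}|I_{t'}|\le\beta G$. Then $\mathbb E\Sigma_2'\le G$.

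*The delays.* Suppose that $\mathcal D\le G$, and let $S$ attain the minimum in its definition. Then

$$
\sum_s\min\{1,d_s/\beta\}\le|S|+\frac\Lambda G\sum_{s\notin S}d_s\le|S|+\sqrt{\Lambda\textstyle\sum_{s\notin S}d_s}\le G.
$$

Round $s$ lies in at most $\min\{d_s,\beta\}$ of the sets $I_t$, so $\Sigma_2=\Sigma_2'$. Also, at most $G$ rounds have $d_s>\beta$, and at most $\beta\le G$ other rounds are pending at the start of any round. The rounds not used so far thus add at most $2G$ to the score.

Together with (12), this shows that the score never exceeds $5G+\Sigma_1+\Sigma_2'$ when $\mathcal D\le G$. By Markov's inequality, $\Pr(\Sigma_1+\Sigma_2'>12G)\le1/4$. ∎

**Proof of Theorem 5.1.** By Lemma D.1, we may apply Lemma A.3 with $y=17\sqrt{KT}$ and $X=17\mathcal D$. It remains to show that $\sigma_{\max}=O(\mathcal D)$, as observed by Schlisselberg et al. (2025).

If $n$ rounds outside a set $S$ are pending after the same round, their delays are at least $1,2,\dots,n$. So $\sum_{s\notin S}d_s\ge n^2/2$. Hence $\sigma_{\max}\le|S|+\sqrt{2\sum_{s\notin S}d_s}$ for every $S$, and $\sigma_{\max}\le2\mathcal D$. ∎
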